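\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm,hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\va}{\bm{a}}
\newcommand{\ve}{\bm{e}}
\newcommand{\vp}{\bm{p}}
\newcommand{\vw}{\bm{w}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vy}{\bm{y}}
\newcommand{\vz}{\bm{z}}
\DeclareMathOperator{\Rch}{Rch}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\Cost}{Cost}
\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Volume Determines the Hardness of Learning Neural Networks\\ under the Manifold Hypothesis}
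\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{manifold hypothesis} holds that data with many features concentrates on a manifold of small dimension. Kiani, Wang and Weber showed that this does not by itself make neural networks learnable. They built one family of manifolds in $[0,1]^n$, of reach $n^\alpha$ with $\alpha<1/2$, on which learning single hidden layer ReLU networks takes $\tau^2 2^{\Omega(n^{1-2\alpha})}$ statistical queries of tolerance $\tau$. We determine the complexity on \emph{every} closed manifold of fixed dimension and at least inverse-polynomial reach. For networks of large enough polynomial width, the least value of $q/\tau^2$ over learners making $q$ queries equals the volume of the manifold, up to a factor polynomial in $n$. We then identify the two extremes. The worst case over manifolds of reach $n^\alpha$ is $n^{(1/2-\alpha)n}2^{\pm O(n)}$, which is superexponential. At the other end, volume that is only slightly superpolynomial can force $2^{\Omega(n)}$ queries at every inverse-polynomial tolerance, even for linear width. All bounds are unconditional and hold for noiseless labels.
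\end{abstract}

\section{Introduction}
A common explanation for the success of learning in high dimensions is that natural data has few degrees of freedom. The \emph{manifold hypothesis} makes this precise by placing the inputs on a low-dimensional submanifold of the feature space. To use the hypothesis in a guarantee, one has to know which properties of the manifold control the cost of learning. This paper answers that question for feedforward ReLU networks in the statistical query (SQ) model.

Most lower bounds for learning networks concern Gaussian or uniform Boolean inputs \cite{GGJKK,DKKZ,DV,CGKM}. Kiani, Wang and Weber \cite{KWW} carried such bounds over to manifolds. For $0\le\alpha<1/2$, they lead a curve of reach about $n^\alpha$ through $[0,1]^n$ along a Gray code, so that about $n^{1-2\alpha}$ coordinates of a random point behave like fair bits. Parities of these bits are networks of linear width, and learning them takes $\tau^22^{\Omega(n^{1-2\alpha})}$ queries of tolerance $\tau$. The argument needs a manifold that imitates the Boolean cube, and it says nothing about other manifolds.

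Positive results, in contrast, apply to whole classes of manifolds. The number of samples needed to reconstruct or test a manifold is bounded in terms of its dimension, reach and volume \cite{NSW,FMN}. When polynomially many samples cover the manifold, networks can be learned by interpolation \cite{KWW}. Interpolation uses only the Lipschitz constant of the target. One might therefore hope that an algorithm which exploits the architecture does much better on well-behaved manifolds of large volume.

This leads to the question: \emph{On which manifolds are neural networks hard to learn, and how hard?} We show that volume decides the matter. Every manifold of volume $V$, under mild regularity assumptions, has SQ cost $V\cdot n^{\pm O(1)}$ for single hidden layer networks of a suitable polynomial width (Theorem~\ref{thm:main}). For linear width and reach at least $1$, the conclusion of the hardness theorem of \cite{KWW} holds if and only if $V\ge 2^{n^{\Omega(1)}}$. We also find the worst-case cost at a given reach, with the sharp leading constant in the exponent (Theorem~\ref{thm:large}). Finally, we show that exponentially many queries can be necessary as soon as the volume is superpolynomial (Theorem~\ref{thm:small}).

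\section{Background}

\subsection{Basic Notation}
Vectors and matrices are written in bold, $\|\cdot\|$ is the Euclidean norm, and $\bm 1$ is the all-ones vector. The closed ball of radius $r$ around $\vp$ is $B(\vp,r)$, and $\omega_d$ is the volume of the unit ball of $\R^d$. For a $d$-dimensional submanifold $\M\subset\R^n$, we write $T_{\vp}\M$ for the tangent space and $\Vol_d$ for the volume measure. For a distribution $\D$, put $\|h\|_\D^2=\E_{\vx\sim\D}[h(\vx)^2]$. Logarithms are natural, and all functions are Borel.

\subsection{Learning Setting}
Let $\Hc_{n,k}$ be the class of functions $f:[0,1]^n\to[0,1]$ of the form
\[
f(\vx)=\sum_{j=1}^k v_j\ReLU\bigl(\langle\vw_j,\vx\rangle+b_j\bigr),
\]
where $v_j$, $b_j$ and the entries of $\vw_j$ are real numbers in $[-k,k]$. The hidden units have biases, as do the piecewise linear parity networks of \cite{KWW}. Appending a constant input coordinate removes the biases without changing reach or volume.

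A \textbf{statistical query} \cite{Kearns} is a function $g:[0,1]^n\times[0,1]\to[-1,1]$. For a target $f$ and a tolerance $\tau\in(0,1]$, the oracle may return any number within $\tau$ of $\E_{\vx\sim\D}[g(\vx,f(\vx))]$. An SQ algorithm knows $\D$, may be adaptive and randomized, and may output any function.

\begin{definition}[SQ cost]
An SQ algorithm \emph{learns} a class to error $\epsilon$ if, for every target $f$ in the class and every valid oracle, its output $h$ satisfies $\|h-f\|_\D\le\epsilon$ with probability at least $2/3$. When no error is specified, $\epsilon=1/4$. We write $\Cost_k(\D)$ for the infimum of $q/\tau^2$ over algorithms that learn $\Hc_{n,k}$ with at most $q$ queries of tolerance $\tau$, where $q\ge1$.
\end{definition}

Thus $\Cost_k(\D)$ is the largest $X$ for which the statement ``every learner needs $\tau^2X$ queries'' is true. This is the form of the lower bound in \cite{KWW}. Up to a logarithmic factor, $q/\tau^2$ is also the number of examples used when each query is answered from a fresh batch.

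\paragraph{Manifold smoothness restrictions.}
As in \cite{KWW}, we measure smoothness by the reach.

\begin{definition}[Reach \cite{Federer}]
The reach $\Rch(\M)$ is the supremum of all $r$ such that every point at distance less than $r$ from $\M$ has exactly one nearest point in $\M$.
\end{definition}

\begin{definition}[Regular pair]
A pair $(\M,\D)$ is \emph{$(d,R,\rho)$-regular}, where $0<R\le\sqrt n$, if the following hold. The set $\M\subset[0,1]^n$ is a compact connected smooth submanifold without boundary, of dimension $d\ge1$, with $\Rch(\M)\ge R$. The distribution $\D$ has a density with respect to $\Vol_d$ on $\M$, and the ratio of any two values of this density is at most $\rho$.
\end{definition}

We always write $V=\Vol_d(\M)$. The density then lies between $1/(\rho V)$ and $\rho/V$, and $\rho=1$ gives the uniform distribution.

\subsection{Related works}
The closest work is \cite{KWW}, whose SQ theorem we strengthen. That paper also proves a cryptographic lower bound on the same manifolds, which we do not extend. We know of no later published improvement of its SQ theorem.

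Our hard targets are periodic functions of one linear form, a family with a long history. Shamir \cite{Shamir} showed that such functions defeat gradient methods when the inputs have a smooth density on $\R^n$. Song, Vempala, Wilmes and Xie \cite{SVWX} proved lower bounds for log-concave inputs and Lipschitz queries. Diakonikolas, Kane, Ren and Sun \cite{DKRS} treated Gaussian inputs with a small amount of noise. These results do not cover distributions on low-dimensional manifolds, which have no density on $\R^n$. Appendix~\ref{app:related} credits the techniques that we borrow.

\section{Learnability results}

We prove an upper and a lower bound that are both linear in the volume. The upper bound applies to networks of any constant depth, while the lower bound needs only one hidden layer. We then ask how large the cost can be at a given reach, and how small the volume can be while the number of queries stays exponential. The section ends with a bound showing that the width must play a role.

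\subsection{Sampleable regime}
The interpolation argument of \cite{KWW} cuts the manifold into about $V$ small cells, ignoring polynomial factors. Estimating the label on each cell separately would take about $V$ queries of tolerance $1/V$, for a cost of $V^3$. Querying all cells at once with random signs brings the cost down to $V$.

\begin{proposition}\label{prop:upper}
Let $(\M,\D)$ be $(d,R,\rho)$-regular and let $0<\epsilon\le1$. Let $\mathcal F$ be a class of $L$-Lipschitz functions $[0,1]^n\to[0,1]$ that contains an $\epsilon/6$-net of size at most $e^H$ in the supremum norm. Put $r=\min\{R/8,\epsilon/(12L)\}$. Then $\mathcal F$ can be learned to error $\epsilon$ with
\[
q=\lceil24(H+2)\rceil\quad\text{nonadaptive queries of tolerance}\quad
\tau=\frac\epsilon6\sqrt{\frac{\omega_d(r/4)^d}{\rho V}}.
\]
\end{proposition}

\begin{proof}
Let $\mathcal F_0$ be the net, $\delta=\epsilon/6$ and $p=\omega_d(r/4)^d/(\rho V)$. Choose a maximal subset of $\M$ with pairwise distances greater than $r$. Partition $\M$ into the Voronoi cells $C_i$ of these points, breaking ties by index. Each cell has diameter at most $2r$ and contains all points of $\M$ within $r/2$ of its center. By Lemma~\ref{lem:balls}, $p_i:=\D(C_i)\ge p$.

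Let $Ah$ be the function that equals, on each $C_i$, the $\D$-average $h_i$ of $h$ over $C_i$. The vector $\va(h)=(\sqrt{p_i}\,h_i)_i$ is linear in $h$ and has norm $\|Ah\|_\D\le\|h\|_\D$. Draw a matrix $\bm S$ of independent uniform signs, with $q$ rows and one column per cell. Ask the queries
\[
g_j(\vx,y)=y\,S_{ji}\sqrt{p/p_i}\qquad(\vx\in C_i),
\]
extended by zero outside $\M$. They take values in $[-1,1]$, and their true means form the vector $\sqrt p\,\bm S\va(f)$. Since $\tau=\delta\sqrt p$, the vector $\vz$ of answers satisfies
\[
J(f)\le\delta,\qquad\text{where}\quad J(h)=\bigl\|\vz/\sqrt{pq}-\bm S\va(h)/\sqrt q\bigr\|.
\]
Let $\hat h$ minimize $J$ over $\mathcal F_0$, and output $A\hat h$.

By Lemma~\ref{lem:signs}(i) and a union bound, with probability at least $1-2e^{-2}>2/3$ every $h\in\mathcal F_0$ satisfies
\[
\tfrac12\|A(f-h)\|_\D^2\le\tfrac1q\|\bm S\va(f-h)\|^2\le\tfrac32\|A(f-h)\|_\D^2.
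\]
Take $h_0\in\mathcal F_0$ within $\delta$ of $f$. On this event,
\[
\tfrac1{\sqrt2}\|A(f-\hat h)\|_\D\le J(\hat h)+\delta\le J(h_0)+\delta\le\sqrt{3/2}\,\delta+2\delta,
\]
so $\|A(f-\hat h)\|_\D\le5\delta$. Also $\|f-Af\|_\D\le2rL\le\delta$. Hence $\|f-A\hat h\|_\D\le\epsilon$.
\end{proof}

For $\Hc_{n,k}$ we can take $L=k^3\sqrt n$, and discretizing the $k(n+2)$ parameters gives $H=O(nk\log(2nk/\epsilon))$. In the same way, $L$ and $H$ are polynomial for $[0,1]$-valued networks of constant depth with polynomial width and weights. The proposition bounds the queries and not the time spent searching the net.

\subsection{Hard regime with bounded curvature}
Our main theorem says that no regular pair admits a substantially cheaper learner.

\begin{theorem}\label{thm:main}
Let $(\M,\D)$ be any $(d,R,\rho)$-regular pair.
\begin{enumerate}
\item[(a)] For every $k$, an SQ algorithm that learns $\Hc_{n,k}$ with $q$ queries of tolerance $\tau$ has
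\[
q\ \ge\ 10^{-6}\,\tau^2\min\left\{\frac{V}{\rho\,\omega_dR^d},\ \exp\Bigl(\frac{kR}{32\sqrt n}\Bigr)\right\}.
\]
\item[(b)] Suppose that $d$ is fixed and that $1/R$, $\rho$ and $k$ are at most $n^{O(1)}$. Then $\Cost_k(\D)\le V\cdot n^{O(1)}$. If moreover $k\ge k_*:=32\sqrt n\log(2+V)/R$, then
\[
\Cost_k(\D)=V\cdot n^{\pm O(1)}.
\]
The width $k_*$ is always polynomial, namely $O(n^{3/2}\log n/R)$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
The target is a triangle wave with a Gaussian direction and a uniformly random phase, cut off after at most $k$ breakpoints. The phase makes the label of each point uniform. The direction makes the labels of two distant points nearly independent, wherever those points lie. The variance of a query over the choice of target is then controlled by the probability that two random inputs are close. The reach bounds this probability by $\rho\,\omega_dR^d/V$. The exponential term comes from balancing the frequency of the wave against the risk of reaching the cutoff. Appendices~\ref{app:sq} and~\ref{app:every} contain the full proof.
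\end{proof}

For linear width, this identifies the manifolds on which the theorem of \cite{KWW} is true.

\begin{corollary}
Fix $d$ and $\alpha>-1/2$. Consider any sequence of $(d,R,\rho)$-regular pairs with $R\ge n^\alpha$ and $\rho\le n^{O(1)}$. Then $\Cost_n(\D)\le n^{O(1)}$ if and only if $V\le n^{O(1)}$, and $\Cost_n(\D)\ge2^{n^{\Omega(1)}}$ if and only if $V\ge2^{n^{\Omega(1)}}$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}, $n^{-O(1)}\min\{V,\exp(n^{1/2+\alpha}/32)\}\le\Cost_n(\D)\le n^{O(1)}V$.
\end{proof}

\begin{remark}
Part (a) allows $d$ to grow. If $\Rch(\M)\ge1$, then $V\ge\omega_d16^{-d}$ by Lemma~\ref{lem:balls}. Applying (a) with $R=n^{-1/4}$ gives
\[
\Cost_n(\D)\ge10^{-6}\min\bigl\{(n^{1/4}/16)^d/\rho,\ \exp(n^{1/4}/32)\bigr\}.
\]
For polynomial $\rho$, every such sequence with $d\to\infty$ therefore has superpolynomial cost.
\end{remark}

\subsection{Extremal manifolds}
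Theorem~\ref{thm:main} turns the search for the hardest manifold into a packing problem: how much volume fits in the cube at a given reach? We solve it up to a factor $2^{O(n)}$.

\begin{theorem}\label{thm:large}
For every fixed $d$ there is $c>0$ with the following property. Let $1/n\le R\le c\sqrt n$ and $32n^{3/2}\log(\sqrt n/R)/R\le k\le n^{O(1)}$. For all large $n$,
\[
\Bigl(\frac{\sqrt n}{200R}\Bigr)^n\ \le\ \sup_{(\M,\D)}\Cost_k(\D)\ \le\ \Bigl(\frac{10\sqrt n}{R}\Bigr)^n,
\]
where the supremum is over $(d,R,1)$-regular pairs.
\end{theorem}

At reach $n^\alpha$, the logarithm of the worst-case cost is thus $(1/2-\alpha)n\log n\pm O(n)$. The lower bound of \cite{KWW} on this logarithm is $\Omega(n^{1-2\alpha})$. Our networks here have superlinear width, and Proposition~\ref{prop:width} shows that this is unavoidable.

The next result has linear width and concerns small manifolds. The cost $q/\tau^2$ cannot be much larger than the volume, but the number of queries can be, when the tolerance is too coarse.

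\begin{theorem}\label{thm:small}
For every fixed $d$ there are $c,C>0$ with the following property. Let $n$ be large and let $N$ be a multiple of $8$ with $n\le N\le2^{cn}$. There is a $(d,c\sqrt n,1)$-regular pair of volume $\Theta(Nn^{d/2})$ on which every SQ algorithm that learns $\Hc_{n,n}$ with $q$ queries of tolerance $\tau$ has
\[
q\ \ge\ \Bigl(\frac{\tau^2N}{Cn}\Bigr)^{cn/\log N}.
\]
\end{theorem}

Suppose that $N$ is superpolynomial, however slightly, and fix $\delta\in(0,1/2)$. At tolerance $N^{-1/2-\delta}$, Proposition~\ref{prop:upper} learns with $O(n^2\log n)$ queries. At tolerance $N^{-1/2+\delta}$, and hence at every inverse-polynomial tolerance, $e^{c\delta n}$ queries are needed. Proposition~\ref{prop:upper} also shows that polynomial volume cannot give hardness at every inverse-polynomial tolerance. For comparison, the manifolds of \cite{KWW} have volume $2^{n^{\Omega(1)}}$. With $N=2^{\Theta(n)}$, Theorem~\ref{thm:main}(a) gives $q\ge\tau^22^{\Omega(n)}$ on our manifolds for all $\tau$.

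\begin{proof}[Proof sketch for Theorems~\ref{thm:large} and~\ref{thm:small}]
We follow a closed polygon whose nonadjacent edges are far apart, while rotating in a separate plane. The rotation keeps the speed positive at the corners, and the resulting curve has large reach. For Theorem~\ref{thm:large}, the local lemma supplies a polygon with nearly as many edges as packing allows. For Theorem~\ref{thm:small}, the vertices are the columns of a restricted isometry. Then the labels of about $n/\log N$ points are nearly independent, so we can bound a high moment of each query. Full proofs are in Appendix~\ref{app:curves}.
\end{proof}

Some dependence on the width is necessary in Theorem~\ref{thm:main}(a). We prove the following in Appendix~\ref{app:width}.

\begin{proposition}\label{prop:width}
There is an absolute constant $C$ such that, for all $n,k\ge2$ and every distribution $\D$ on $[0,1]^n$, we have $\Cost_k(\D)\le\binom{n+K}{n}^{C}$ with $K=\lceil Ck\log^2(nk)\rceil$.
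\end{proposition}

For $k=n$ this is $2^{O(n\log\log n)}$, so our exponent $\Omega(n)$ for linear width is optimal up to a factor $\log\log n$. When $R=\Omega(\sqrt n)$, $d$ is fixed and $\rho$ is polynomial, we obtain for every regular pair and every polynomial $k$ that
\[
n^{-O(1)}\min\{V,e^{\Omega(k)}\}\ \le\ \Cost_k(\D)\ \le\ n^{O(1)}\min\{V,e^{O(k\log^3n)}\}.
\]

\section{Discussion}
The hardness found in \cite{KWW} does not depend on Boolean structure in the manifold. For sufficiently wide networks it is present on every regular manifold, in proportion to the volume. No further assumption on curvature, symmetry or topology can lower the SQ cost unless it also lowers the volume. Additional layers, up to any constant depth, raise the cost by at most a polynomial factor.

The results have two limitations. First, they concern statistical queries. Lattice methods can learn periodic targets from nearly exact Gaussian examples \cite{SZB}, much as Gaussian elimination learns parities, so we do not claim hardness for all algorithms. Second, the hard targets have continuously distributed weights. This is how they avoid an observation of Vempala and Wilmes \cite{VW}, that a finite class whose members differ almost everywhere can be learned with few queries.

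We have shown that the exponent $kR/\sqrt n$ in Theorem~\ref{thm:main}(a) is optimal up to logarithmic factors only when $R=\Omega(\sqrt n)$. Its correct form for smaller reach remains open. It would also be useful to treat data that mixes pieces of very different dimension and density, as the experiments in \cite{KWW} suggest real data may do.

\appendix

\section{Extended Related Works}\label{app:related}

\paragraph{SQ lower bounds.}
The passage from pairwise independence to an SQ lower bound appears in \cite{BR,CGKM,KWW}. Proposition~\ref{prop:sq} follows the same plan, with approximate independence, continuous labels and higher moments. High moments over a random hidden direction are also used in \cite{DKRS}. Combining a Gaussian frequency with a uniform phase is the device behind random Fourier features \cite{RR}.

\paragraph{Learning algorithms.}
Proposition~\ref{prop:upper} combines the covering argument of \cite{KWW} with a random sign sketch. Spreading a vector over many coordinates before querying it is an idea from SQ mean estimation \cite{FGV}. Proposition~\ref{prop:width} adapts the use of rational approximation for learning intersections of halfspaces \cite{KOS}. Rational approximation of ReLU networks was studied in \cite{Tel}.

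\paragraph{Manifolds of large volume.}
The upper bound on volume that we use is due to Aamari and Knop \cite[Proposition B.5]{AK}. They also build manifolds of large volume by smoothing long paths in a grid, and the Gray code curves of \cite{KWW} are of a similar kind. Our construction replaces the grid path by a random polygon.

\section{Deferred Proofs}

\subsection{Auxiliary statements}
We use the following published results.

\begin{lemma}[Volume of small balls; {\cite[Lemma 5.3]{NSW}, \cite[Lemma B.1]{AK}}]\label{lem:balls}
Let $\M$ be a compact connected smooth $d$-dimensional submanifold without boundary, with $\Rch(\M)\ge R$. For $\vp\in\M$ and $0<r\le R/8$,
\[
\omega_d(r/2)^d\le\Vol_d(\M\cap B(\vp,r))\le\omega_d(3r)^d.
\]
\end{lemma}

The cited bounds are slightly stronger: they are $(1-r^2/(4R^2))^{d/2}\omega_dr^d$ and $5^{d/2}\omega_dr^d$.

\begin{lemma}[Reach criterion; {\cite[Theorem 4.18]{Federer}}]\label{lem:federer}
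A compact smooth submanifold $\M$ without boundary has reach at least $R$ if and only if $\dist(\vx-\vp,T_{\vp}\M)\le\|\vx-\vp\|^2/(2R)$ for all $\vx,\vp\in\M$.
\end{lemma}

\begin{lemma}[Sign matrices; {\cite{Ach}, \cite[Theorem 5.2]{BDDW}}]\label{lem:signs}
(i) If $\bm S$ has $q$ rows and independent uniform $\pm1$ entries, then each fixed $\va$ satisfies $\frac12\|\va\|^2\le\frac1q\|\bm S\va\|^2\le\frac32\|\va\|^2$ with probability at least $1-2e^{-q/24}$.

(ii) There is $c_0>0$ such that, for all large $m$ and all $N\ge m$, some $\bm Z\in\{\pm1\}^{m\times N}$ satisfies $\|\bm Z\va\|^2\ge\frac m2\|\va\|^2$ for every $\va$ with at most $c_0m/\log N$ nonzero entries.
\end{lemma}

\begin{lemma}[Lov\'asz local lemma; {\cite[Corollary 5.1.2]{AS}}]\label{lem:lll}
Suppose that each of finitely many events has probability at most $p$ and is mutually independent of all but at most $D$ of the others. If $ep(D+1)\le1$, then with positive probability none of them occurs.
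\end{lemma}

\begin{lemma}[Rational approximation; \cite{Newman}]\label{lem:newman}
For $m\ge5$, some ratio of polynomials of degree at most $m$, with denominator positive on $[-1,1]$, is within $3e^{-\sqrt m}$ of $|u|$ on $[-1,1]$.
\end{lemma}

\begin{lemma}[Halfspaces; \cite{BFKV}]\label{lem:half}
Under any unknown distribution on points of $\R^m$ with $b$-bit coordinates, halfspaces can be learned to classification error $\epsilon$, with failure probability $\delta$, by an SQ algorithm whose number of queries and inverse tolerance are polynomial in $m$, $b$, $1/\epsilon$ and $1/\delta$.
\end{lemma}

\subsection{SQ lower bounds}\label{app:sq}
All of our lower bounds follow from one statement about arbitrary distributions.

\begin{definition}[Isolated point]
A point $\vx_i$ of a tuple $(\vx_1,\dots,\vx_t)$ is \emph{$r$-isolated} if its distance from the affine hull of the other $t-1$ points exceeds $r$. Let $\kappa_t(r)$ be the probability that a tuple of $t$ independent draws from $\D$ has no $r$-isolated point. In particular, $\kappa_2(r)=\mathbb P[\|\vx_1-\vx_2\|\le r]$.
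\end{definition}

\begin{proposition}\label{prop:sq}
Let $\D$ be any distribution on $[0,1]^n$, let $t\ge2$ be even, and let $0<r\le\sqrt n$. Put
\[
\lambda=\frac{kr}{4\sqrt n},\qquad\eta=\kappa_t(r)+6te^{-\lambda}.
\]
An SQ algorithm that learns $\Hc_{n,k}$ with $q$ queries of tolerance $\tau$ has $q\ge(\tau/96)^t/(4\eta)$.
\end{proposition}

\begin{proof}
If $\lambda<3$, then $4\eta>1$ and the claim is trivial. So assume $\lambda\ge3$, which implies $k\ge12$.

\emph{The random target.} Let $\Lambda(u)=\dist(u,2\Z)$. This function has period $2$ and maps the uniform distribution on $\R/2\Z$ to the uniform distribution on $[0,1]$. Put $m=\lfloor(k-1)/4\rfloor$, so that $4m+1\le k$ and $2m\ge k/4+1$. Let $\Lambda_m$ equal $\Lambda$ on $[-2m,2m]$ and zero elsewhere. Comparing slopes gives
\[
\Lambda_m(u)=\ReLU(u+2m)+\ReLU(u-2m)+\sum_{|j|<2m}2(-1)^j\ReLU(u-j).
\]
Let $\sigma^2=\lambda/r^2$, so that $(k/4)^2=\lambda\sigma^2n$. Draw $\vw\sim\mathcal N(0,\sigma^2\bm I)$ and, independently, $b$ uniform on $[-1,1]$. Define
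\[
u(\vx)=\langle\vw,\vx-\bm1/2\rangle+b,\qquad F(\vx)=\Lambda_m(u(\vx)).
\]
For fixed $\vx\in[0,1]^n$, the inner product is a centered Gaussian of variance at most $\sigma^2n/4$. Therefore
\begin{equation}\label{eq:tail}
\mathbb P\bigl[F(\vx)\ne\Lambda(u(\vx))\bigr]\le\mathbb P\bigl[|\langle\vw,\vx-\bm1/2\rangle|>k/4\bigr]\le2e^{-2\lambda}.
\end{equation}
The biases of $F$ are $b-\langle\vw,\bm1/2\rangle-j$ with $|j|\le2m$. By the second inequality of \eqref{eq:tail} at $\vx=\bm0$, they all lie in $[-k,k]$ except with probability $2e^{-2\lambda}$. All entries of $\vw$ lie in $[-k,k]$ except with probability $2ne^{-8\lambda n}$. Hence $F\in\Hc_{n,k}$ with probability at least $0.99$.

\emph{Moments of a query.} For a query $g$, define
\[
\bar g(\vx,y)=g(\vx,y)-\int_0^1g(\vx,y')\,dy',\qquad\Delta_g=\E_{\vx\sim\D}[\bar g(\vx,F(\vx))].
\]
Then $|\bar g|\le2$, and by Fubini's theorem
\[
\E[\Delta_g^t]=\E_{\vx_1,\dots,\vx_t}\,\E_{\vw,b}\prod_{i=1}^t\bar g(\vx_i,F(\vx_i)).
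\]
Tuples without an $r$-isolated point contribute at most $2^t\kappa_t(r)$. Fix any other tuple, numbered so that $\vx_1$ is $r$-isolated. By \eqref{eq:tail}, replacing every $F(\vx_i)$ by $\Lambda(u(\vx_i))$ changes the inner expectation by at most $2^t\cdot4te^{-2\lambda}$.

Let $\vp$ be the point nearest to $\vx_1$ in the affine hull of $\vx_2,\dots,\vx_t$, and let $\ve=\vx_1-\vp$. Then $\|\ve\|>r$, and $\ve$ is orthogonal to $\vp-\vx_2$ and to $\vx_i-\vx_2$ for all $i\ge2$. Since $b$ is uniform over a full period, $\beta=u(\vx_2)\bmod2$ is independent of $\vw$. We have
\[
u(\vx_i)\equiv\beta+\langle\vw,\vx_i-\vx_2\rangle\pmod2.
\]
Condition on $\beta$ and on the projection of $\vw$ onto $\ve^\perp$. This fixes $\Lambda(u(\vx_i))$ for every $i\ge2$. Modulo $2$, the value $u(\vx_1)$ is then a constant $u_0$ plus a centered Gaussian of variance $s^2=\sigma^2\|\ve\|^2\ge\lambda$. Its density relative to the uniform distribution on $\R/2\Z$ has the Fourier series
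\[
1+2\sum_{j\ge1}e^{-\pi^2j^2s^2/2}\cos(\pi j(u-u_0)).
\]
This differs from $1$ by at most $2\sum_{j\ge1}e^{-4j\lambda}\le e^{-\lambda}$. For uniform $u$, the mean of $\bar g(\vx_1,\Lambda(u))$ is zero. The conditional mean of the first factor is therefore at most $2e^{-\lambda}$ in absolute value. Altogether the inner expectation is at most $2^t(e^{-\lambda}+4te^{-2\lambda})\le2^t\cdot6te^{-\lambda}$. Thus $\E[\Delta_g^t]\le2^t\eta$. As $t$ is even, Markov's inequality gives
\begin{equation}\label{eq:markov}
\mathbb P[|\Delta_g|\ge a]\le\eta\,(2/a)^t\qquad(a>0).
\end{equation}

\emph{The oracle.} Call $\E_{\vx}\int_0^1g(\vx,y)\,dy$ the reference value of $g$. It does not depend on $F$, and the true mean differs from it by $\Delta_g$. The oracle returns the reference value when $|\Delta_g|\le\tau$, and the true mean otherwise.

Fix the random choices of the algorithm and run it on the reference values. This produces at most $q$ queries $g_j$ and an output $h$, none of which depend on $F$. Clipping $h$ to $[0,1]$ can only reduce its error. The query $g_*(\vx,y)=(h(\vx)-y)^2$ then has reference value at least $1/12$. If the algorithm succeeds on $F$, then either $|\Delta_{g_j}|>\tau$ for some $j$, or it outputs $h$ and $\|h-F\|_\D^2\le1/16$. In the second case $|\Delta_{g_*}|\ge1/48$. By \eqref{eq:markov}, the probability of success over $F$ is at most
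\[
\eta\bigl(q(2/\tau)^t+96^t\bigr)\le2q\eta\,(96/\tau)^t.
\]
Averaged over the random choices of the algorithm, this probability is at least $0.99\cdot\frac23>\frac12$. The claim follows.
\end{proof}

\subsection{SQ hardness on every manifold}\label{app:every}

\begin{lemma}[Volume bound from reach; see {\cite[Proposition B.5]{AK}}]\label{lem:vol}
Every $(d,R,\rho)$-regular pair has $V\le\omega_dR^d(9\sqrt n/R)^n$.
\end{lemma}

\begin{proof}
Take a maximal subset of $\M$ with pairwise distances greater than $R/8$. The balls of radius $R/16$ around its points are disjoint and lie in a ball of radius $\sqrt n/2+R/16$. So there are at most $(9\sqrt n/R)^n$ points. The balls of radius $R/8$ around them cover $\M$, and Lemma~\ref{lem:balls} applies to each.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Apply Proposition~\ref{prop:sq} with $t=2$ and $r=R/8$, so that $\lambda=kR/(32\sqrt n)$. The density is at most $\rho/V$, so Lemma~\ref{lem:balls} gives $\kappa_2(r)\le\rho\,\omega_dR^d/V$. Hence $\eta\le13\max\{\rho\,\omega_dR^d/V,e^{-\lambda}\}$. It remains to note that $4\cdot13\cdot96^2<10^6$.

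(b) In Proposition~\ref{prop:upper} with $\epsilon=1/4$, the quantities $H$, $\rho$ and $r^{-d}$ are polynomial in $n$. This gives the upper bound. If $k\ge k_*$, the second term of the minimum in (a) is at least $V$. The first is at least $Vn^{-O(1)}$, because $R\le\sqrt n$. This gives the lower bound. Finally, $\log(2+V)=O(n\log n)$ by Lemma~\ref{lem:vol}.
\end{proof}

\begin{remark}
The manifolds of \cite{KWW} are only piecewise smooth and may have boundary, but Proposition~\ref{prop:sq} applies to them directly. Let $n_b=\Theta(n^{1-2\alpha})$ be the length of the Gray code. It is shown in \cite{KWW} that, outside an event of probability $2^{-\Omega(n_b)}$, the first $n_b/2$ coordinates are uniform bits. Each is repeated $\Theta(n/n_b)$ times. Hoeffding's inequality gives $\kappa_2(c\sqrt n)\le2^{-\Omega(n_b)}$ for a small constant $c$, and taking $k=n$ recovers their bound.
\end{remark}

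\subsection{Space-filling manifolds}\label{app:curves}
In this subsection $d$ is fixed, $n$ is large, and constants may depend on $d$. Let $\ell=d+2$ and $n_B=\lfloor n/(2\ell)\rfloor$. Choose $\ell$ disjoint blocks of $n_B$ coordinates among the first $\lfloor n/2\rfloor$. Let $\ve_1,\dots,\ve_\ell$ be their indicator vectors divided by $\sqrt{n_B}$. These are orthonormal, and we call their span $E$.

A \emph{polygon} is a sequence of points $\vz_i\in E^\perp\cap[-\frac14,\frac14]^n$ indexed by $i\in\Z/N\Z$, where $N$ is a positive multiple of $8$. Edge $i$ is the segment $[\vz_i,\vz_{i+1}]$. Edges $i$ and $j$ are \emph{nonadjacent} if $j\notin\{i-1,i,i+1\}$.

Fix a smooth function $\psi:[0,1]\to[0,1]$ that equals $0$ near $0$ and $1$ near $1$, and put $a=\sqrt{n_B}/4$. Define smooth maps on $\R/N\Z$ by
\begin{align*}
\gamma(i+s)&=(1-\psi(s))\,\vz_i+\psi(s)\,\vz_{i+1}\qquad(0\le s\le1),\\
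\Gamma(u)&=\gamma(u)+a\cos(\pi u/4)\,\ve_1+a\sin(\pi u/4)\,\ve_2.
\end{align*}
For $d\ge2$, let $\Sigma$ be the sphere of radius $a$ around the origin in the span of $\ve_3,\dots,\ve_{d+2}$. For $d=1$, let $\Sigma=\{\bm0\}$. Set
\[
\M=\{\bm1/2+\Gamma(u)+\bm\xi:\ u\in\R/N\Z,\ \bm\xi\in\Sigma\}.
\]
We say that a point with $u\in[i,i+1)$ lies \emph{over edge $i$}.

\begin{lemma}\label{lem:polygon}
There are $c_1,C_1>0$ with the following property. Suppose that $0<R\le c_1\sqrt n$ and that nonadjacent edges are at distance at least $2R$. Then $\M$ with its uniform distribution is $(d,R,1)$-regular and has volume $\Theta(Nn^{d/2})$. A uniform point lies over any given edge with probability at most $C_1/N$.
\end{lemma}

\begin{proof}
The component of $\Gamma(u)+\bm\xi$ in $E$ has entries of size at most $a/\sqrt{n_B}=1/4$. So does $\gamma(u)$, and hence $\M\subset[0,1]^n$. For a constant $C$ we have
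\[
\pi a/4\le\|\Gamma'\|\le C\sqrt n,\qquad\|\Gamma''\|\le C\sqrt n.
\]
Let $\bm v=\Gamma(u+h)-\Gamma(u)$ with $0<|h|\le N/2$. If $|h|\le4$, the rotating component gives $\|\bm v\|\ge2a\sin(\pi|h|/8)\ge a|h|/2$. By Taylor's theorem,
\[
\dist(\bm v,\R\Gamma'(u))\le\frac{C\sqrt n\,h^2}2\le\frac{2C\sqrt n}{a^2}\|\bm v\|^2\le\frac{\|\bm v\|^2}{2R}.
\]
The last step holds for small $c_1$, because $a^2=\Theta(n)$. If $|h|>4$, then $\gamma(u)$ and $\gamma(u+h)$ lie on nonadjacent edges. So $\|\bm v\|\ge2R$, and $\dist(\bm v,\R\Gamma'(u))\le\|\bm v\|\le\|\bm v\|^2/(2R)$.

In both cases $\bm v\ne\bm0$, so $\Gamma$ is an embedding. Its image has reach at least $R$ by Lemma~\ref{lem:federer}. The set $\Sigma$ has reach at least $a$, and $a\ge R$ for small $c_1$. The two sets lie in orthogonal subspaces, so a nearest point of their product is found in each factor separately. Hence $\Rch(\M)\ge R$. Finally, the bounds on $\|\Gamma'\|$ show that the part of $\M$ over each edge has volume $\Theta(\sqrt n\,a^{d-1})=\Theta(n^{d/2})$.
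\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:large}]
Theorem~\ref{thm:main}(b) and Lemma~\ref{lem:vol} bound the cost by $(9\sqrt n/R)^nn^{O(1)}$. This proves the upper bound.

For the lower bound, let $c=\min\{c_1,1/300\}$. Draw $\vy_i$ independently and uniformly from $[-\frac18,\frac18]^n$, and let $\vz_i$ be the projection of $\vy_i$ onto $E^\perp$. The projection subtracts the mean on each block, so $\vz_i\in[-\frac14,\frac14]^n$. Every edge has length at most $\sqrt n/4$. The component of $\vy_i$ in $E$ has norm at most $\sqrt n$. So for every $\vp\in E^\perp$,
\begin{equation}\label{eq:smallball}
\mathbb P[\|\vz_i-\vp\|\le6R]\le4^n\,\omega_{n-\ell}(6R)^{n-\ell}\,\omega_\ell\,n^{\ell/2}\le n^{O(1)}(144R/\sqrt n)^n.
\end{equation}
Here we used $\omega_m\le(2\pi e/m)^{m/2}$, $n-\ell\ge n/2$ and $R\ge1/n$.

Call a pair of nonadjacent edges \emph{bad} if their distance is less than $2R$. Parametrize each edge linearly by $[0,1]$, and consider the grid of multiples of $1/\lceil\sqrt n/R\rceil$, which has at most $n^2$ points. Rounding a parameter to the grid moves a point by at most $R/4$. So a bad pair has grid parameters $s,s'$ with
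\[
\|(1-s)\vz_i+s\vz_{i+1}-(1-s')\vz_j-s'\vz_{j+1}\|\le3R.
\]
For fixed $s,s'$, one of $\vz_i,\vz_{i+1}$ has coefficient at least $1/2$. Given the other three vertices, the inequality confines it to a ball of radius $6R$. By \eqref{eq:smallball} and a union bound over $s,s'$, a given pair is bad with probability at most $p=(150R/\sqrt n)^n\le2^{-n}$ for large $n$.

This event depends on four vertices, which belong to at most six edges. It is therefore mutually independent of all but at most $6N-1$ of the other events. Let $N$ be the largest multiple of $8$ with $6epN\le1$, so that $N=\Omega(1/p)$. By Lemma~\ref{lem:lll}, some polygon has no bad pair. Lemma~\ref{lem:polygon} turns it into a $(d,R,1)$-regular pair with $V/(\omega_dR^d)=\Omega(N)$.

The assumption on $k$ says that $\exp(kR/(32\sqrt n))\ge(\sqrt n/R)^n\ge1/p$. Theorem~\ref{thm:main}(a) now gives $\Cost_k(\D)=\Omega(1/p)$, which exceeds $(\sqrt n/(200R))^n$ for large $n$.
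\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
Let $m=\lfloor n/2\rfloor\ge n/3$ and take $\bm Z$ from Lemma~\ref{lem:signs}(ii). Let $\vz_i$ equal one quarter of the $i$-th column of $\bm Z$ on the last $m$ coordinates, and zero elsewhere. This defines a polygon. Put $c_2=\min\{c_0/6,1/60\}$, and let $t$ be the largest even integer not exceeding $c_2n/\log N$. If $c$ is small, then $t\ge2$, and so $t\ge c_2n/(2\log N)$. Every $\va$ with at most $2t$ nonzero entries satisfies
\[
\Bigl\|\sum_ia_i\vz_i\Bigr\|\ge\sqrt{m/32}\,\|\va\|\ge\frac{\sqrt n}{10}\|\va\|.
\]
Take a point of edge $i$, and subtract any linear combination of at most $t-1$ points from edges nonadjacent to $i$. The result is a combination of at most $2t$ vertices in which the coefficients of $\vz_i$ and $\vz_{i+1}$ sum to $1$. Its norm is at least $\sqrt n/(10\sqrt2)$, which exceeds $r:=\sqrt n/15$.

In particular, nonadjacent edges are more than $r$ apart. Lemma~\ref{lem:polygon} gives a regular pair with the stated reach and volume. The map that subtracts $\bm1/2$ and projects onto $E^\perp$ is affine and $1$-Lipschitz, and it sends points over edge $i$ to edge $i$. So in a tuple of $t$ points of $\M$, a point is $r$-isolated whenever its edge is nonadjacent to the edges of all the others.

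Draw $t$ independent uniform points. Form a graph on them by linking two points when their edge indices differ by at most one modulo $N$. If no point is $r$-isolated, every component of the graph has at least two points. The graph then contains a forest with $t/2$ links. A fixed such forest is present with probability at most $(3C_1/N)^{t/2}$, as one sees by integrating out one leaf at a time. There are at most $\binom{t^2/2}{t/2}\le(et)^{t/2}$ such forests. Since $t\le n$,
\[
\kappa_t(r)\le(3eC_1n/N)^{t/2}.
\]
Apply Proposition~\ref{prop:sq} with $k=n$, so that $\lambda=n/60$. As $t\log N\le n/60$, we have $6te^{-\lambda}\le e^{-n/120}\le N^{-t/2}$ for large $n$. Hence $q\ge(\tau^2N/(Cn))^{t/2}$ for a constant $C$. If the base is at least $1$, the theorem follows for $c\le c_2/4$. Otherwise it follows from $q\ge1$.
\end{proof}

\subsection{Cost bounds based on width}\label{app:width}

\begin{proof}[Proof of Proposition~\ref{prop:width}]
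Let $f\in\Hc_{n,k}$, $J=40$ and $\delta=1/(2J)$. On the cube, the input to each hidden unit has size at most $k(n+1)$. Write $\ReLU(u)=(u+|u|)/2$, rescale, and apply Lemma~\ref{lem:newman} with degree $O(\log^2(nk))$ to each unit. Over a common denominator we obtain polynomials $P,Q$ of degree at most $K$, with $Q>0$ and $|f-P/Q|<\delta/2$ on the cube. Let $\tilde\vx$ be $\vx$ rounded down to $O(\log(nk))$ bits per coordinate, with enough bits that $|f(\vx)-f(\tilde\vx)|\le\delta/2$ for every $f\in\Hc_{n,k}$. Let $\Phi(\vx)$ list the $\binom{n+K}n$ monomials of degree at most $K$ in $\tilde\vx$. Its entries have $O(K\log(nk))$ bits.

For $1\le j\le J$, put $\theta_j=(2j-1)\delta$ and $I_j=(\theta_j-\delta,\theta_j+\delta)$. These intervals are disjoint. If $y=f(\vx)\notin I_j$, then $y>\theta_j$ exactly when $P(\tilde\vx)-\theta_jQ(\tilde\vx)>0$. This expression is a linear function of $\Phi(\vx)$. Map an example $(\vx,y)$ to $(\Phi(\vx),1_{\{y>\theta_j\}})$ if $y\notin I_j$, and to $(\bm0,0)$ otherwise. The new examples are labeled by a halfspace. A statistical query about them is a statistical query about $(\vx,y)$ with the same tolerance.

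By Lemma~\ref{lem:half}, at cost $\binom{n+K}n^{O(1)}$ we obtain $\{0,1\}$-valued classifiers $h_1,\dots,h_J$ that, with probability at least $2/3$, all have error at most $1/J$. Output $h(\vx)=\frac1J\sum_jh_j(\Phi(\vx))$. Every $y\in[0,1]$ is within $\delta$ of $\frac1J\sum_j1_{\{y>\theta_j\}}$, and $|h-f|\le1$. Therefore
\[
\|h-f\|_\D^2\le\E|h-f|\le\delta+\frac1J\sum_{j=1}^J\Bigl(\mathbb P[f(\vx)\in I_j]+\frac1J\Bigr)\le\frac5{2J}=\frac1{16}.\qedhere
\]
\end{proof}

\end{document}
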